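\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Exact step size range of the Picard--Mann extragradient method]{The Exact Step Size Range of the Picard--Mann Extragradient Method for Fixed Point Problems and Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extragradient process of [I. Karahan and M. \"Ozdemir, arXiv:1403.3204] applies a Mann step and then a Picard step to $TP_C(I-\lambda A)$, where $A$ is $\alpha$-inverse strongly monotone and $\lambda<2\alpha$. We ask whether the Mann step can compensate for an expansive Picard step, and by how much. For a $\kappa$-averaged mapping $T$ and Mann weight $\theta$, we prove that the process converges weakly on every solvable problem if and only if
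\[
\lambda\le 2\alpha\Big(1+\Big[\frac{\kappa}{1-\kappa}+\frac{1+\theta^2}{\theta(1-\theta)}\Big]^{-1}\Big).
\]
For a variational inequality alone, the largest admissible step is $(1+\sqrt2)\alpha$, and the worst-case residual changes from order $n^{-1/2}$ to order $n^{-1/4}$ at the threshold. As applications, we find the exact ranges for resolvents and for strictly pseudocontractive mappings.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of $T:C\to C$ is written $F(T)$. For $\kappa\in[0,1)$, the mapping $T$ is $\kappa$-averaged if $T=(1-\kappa)I+\kappa U$ with $U:C\to H$ nonexpansive. Thus $\kappa=0$ means $T=I$, while for $\kappa>0$ the condition reads
\begin{equation}\label{av}
\|Tx-Ty\|^2\le\|x-y\|^2-\frac{1-\kappa}{\kappa}\|(I-T)x-(I-T)y\|^2,\quad x,y\in C.
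\end{equation}
A mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if
\[
\ip{Ax-Ay}{x-y}\ge\alpha\|Ax-Ay\|^2,\quad x,y\in C.
\]

\begin{remark}
An equivalent condition is that $I-2\alpha A$ be nonexpansive. If $\lambda>2\alpha$, then $I-\lambda A$ may expand distances.
\end{remark}

The variational inequality for $A$ on $C$ has the solution set
\[
\Omega=\{x\in C:\ip{Ax}{y-x}\ge0\ \text{for all }y\in C\},
\]
which equals $F(P_C(I-\lambda A))$ for every $\lambda>0$. We look for a point of $F=F(T)\cap\Omega$.

In 2003, Takahashi and Toyoda \cite{TT} solved this problem for nonexpansive $T$ by the process
\begin{equation}\label{TT}
x_{n+1}=(1-\theta_n)x_n+\theta_nTP_C(I-\lambda_nA)x_n.
\end{equation}
Later, Sahu \cite{Sahu} and Khan \cite{Khan} studied the Picard--Mann hybrid process for a single mapping $S$:
\begin{equation}\label{PM}
y_n=(1-\theta_n)x_n+\theta_nSx_n,\qquad x_{n+1}=Sy_n.
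\end{equation}
Karahan and \"Ozdemir \cite{KO} combined the two into
\begin{equation}\label{KO}
\left\{\begin{array}{l}
x_0\in C,\\
y_n=(1-\theta_n)x_n+\theta_nTP_C(I-\lambda_nA)x_n,\\
x_{n+1}=TP_C(I-\lambda_nA)y_n,\quad n\ge0.
\end{array}\right.
\end{equation}
(Their weight $\alpha_n$ is our $1-\theta_n$.) They obtained weak convergence to a point of $F$ when $\{\theta_n\}$ and $\{\lambda_n\}$ stay in compact subintervals of $(0,1)$ and $(0,2\alpha)$. The bound $2\alpha$ cannot be raised for arbitrary nonexpansive $T$, as $C=\mathbb R$, $T=-I$, $A=I/\alpha$ shows. But the corollary of \cite{KO} has $T=I$, and in its first application $T$ is a resolvent. Both mappings are averaged.

Since then, steps up to $4\alpha$ have been justified for relaxed forward--backward splitting \cite{LP,Gis,GM,BDP,AT}. These results, for example \cite[Corollary 3.4]{AT}, require \emph{every} relaxation parameter to be at most $2-\lambda/(2\alpha)$. Half of the relaxation parameters in \eqref{KO} equal $1$, so for this process they give nothing beyond $2\alpha$. In convex minimization, it is known that short steps can compensate for long ones \cite{Gr,AP,WMYZ}. We owe this idea to those works, but their proofs use the values of an objective function, and a general $A$ has none.

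In this paper, we determine the exact range of $\lambda$ for \eqref{KO}. For $\theta\in(0,1)$ put
\begin{equation}\label{Lam}
k(\theta)=\frac{\theta(1-\theta)}{1+\theta},\qquad
\Lambda(\kappa,\theta)=2\alpha\Big(1+\Big[\frac{\kappa}{1-\kappa}+\frac{1+\theta^2}{\theta(1-\theta)}\Big]^{-1}\Big).
\end{equation}
Both are largest at $\theta=\sqrt2-1$, where $k(\theta)=3-2\sqrt2$ and $\Lambda(0,\theta)=(1+\sqrt2)\alpha$. Theorems \ref{main} and \ref{sharp} show that the range is $0<\lambda\le\Lambda(\kappa,\theta)$, endpoint included. To our knowledge, no step larger than $2\alpha$ was previously known to be admissible in \eqref{KO}.

The main point is that the projection costs nothing, since the threshold is already attained on linear problems with $C=H$. The composition rules for averaged and conically averaged mappings \cite{CY,GM,BDP} cannot detect this. They use only the firm nonexpansiveness of $P_C$, which adds $1$ to the square bracket in \eqref{Lam}. Theorem \ref{res} shows that this loss is real for general resolvents.

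\section{Preliminaries}

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We use two standard properties of the projection, valid for $x\in H$ and $y\in C$:
\begin{enumerate}
\item[(i)] $\ip{x-P_Cx}{y-P_Cx}\le0$,
\item[(ii)] $\|y-P_Cx\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$.
\end{enumerate}
We also use, for every real $t$, the identity
\begin{equation}\label{cvx}
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.
\end{equation}
The set $F$ is closed and convex, being the intersection of the fixed point sets of the nonexpansive mappings $T$ and $P_C(I-\alpha A)$. The first three lemmas are standard; the third is a variant of an argument in \cite{TT}.

\begin{lemma}[\cite{GK}]\label{demi}
If $T:C\to C$ is nonexpansive, $u_n\in C$, $u_n\rightharpoonup w$ and $u_n-Tu_n\to0$, then $w\in F(T)$.
\end{lemma}

\begin{lemma}\label{vi}
Let $z\in\Omega$. Every $z'\in\Omega$ satisfies $Az'=Az$ and $\ip{Az}{z'-z}=0$. If $u_n\in C$, $u_n\rightharpoonup w$, $Au_n\to Az$ and $\ip{Az}{u_n-z}\to0$, then $w\in\Omega$.
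\end{lemma}

\begin{proof}
The inequalities defining $z,z'\in\Omega$ add up to $\ip{Az-Az'}{z-z'}\le0$. Hence $Az=Az'$, and both are equalities. For the second claim,
$\alpha\|Au_n-Aw\|^2\le\ip{Au_n-Aw}{u_n-w}\to0$, so $Aw=Az$. Then $\ip{Aw}{v-w}=\ip{Az}{v-z}\ge0$ for $v\in C$.
\end{proof}

\begin{lemma}\label{fej}
Let $F\ne\emptyset$ be closed and convex, let $c_n\to0$, and suppose that $\|u_n-z\|^2+c_n$ is nonincreasing for each $z\in F$. If all weak cluster points of $\{u_n\}$ lie in $F$, then $P_Fu_n\to p$ and $u_n\rightharpoonup p$ for some $p\in F$.
\end{lemma}

\begin{proof}
Put $a_n=\|u_n-P_Fu_n\|^2+c_n$. For $j\ge n$, property (ii) gives
\[
\|P_Fu_j-P_Fu_n\|^2\le\|u_j-P_Fu_n\|^2-\|u_j-P_Fu_j\|^2\le a_n-a_j.
\]
So $\{a_n\}$ decreases to a finite limit, and $P_Fu_n$ converges to some $p$. The sequence $\{u_n\}$ is bounded. If $w$ is a weak cluster point, passing to the limit in $\ip{u_n-P_Fu_n}{w-P_Fu_n}\le0$ gives $w=p$.
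\end{proof}

The next lemma is the algebraic core of the proof.

\begin{lemma}\label{alg}
Let $\theta\in(0,1)$, $\rho=(1-\theta)/(1+\theta)$ and $d_0,d_1\in H$. Put
\[
\ell=d_1-\theta d_0,\qquad Q=\theta\|d_0\|^2+\|d_1\|^2+\rho\|d_0+d_1\|^2.
\]
Then
\begin{gather}
d_0+\rho\ell=\theta d_0+\rho(d_0+d_1),\qquad d_1-\rho\ell=\theta d_1+\theta\rho(d_0+d_1),\label{a0}\\
\|d_0+\rho\ell\|^2+\|d_1\|^2=(\theta+\rho)Q,\label{a1}\\
\|d_0+\rho\ell\|^2+\theta^{-1}\|d_1-\rho\ell\|^2=Q-\rho\|\ell\|^2.\label{a2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\beta=\theta+\rho$. We have $\beta=1-\theta\rho$ and $\theta(1+\rho)=1-\rho$, which give \eqref{a0}. Now compare the coefficients of $\|d_0\|^2$, $\ip{d_0}{d_1}$ and $\|d_1\|^2$. Identity \eqref{a1} reduces to $\beta(1+\rho)=1+\rho^2$. Identity \eqref{a2} reduces to
\[
\beta^2+\theta\rho^2=\beta-\theta^2\rho,\qquad \beta+\theta(1+\rho)=1+\theta,\qquad \rho^2+\theta(1+\rho)^2=1.
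\]
All of these follow from the same two relations.
\end{proof}

We now fix the notation for the rest of the paper. Let $T$ be $\kappa$-averaged and $A$ be $\alpha$-inverse strongly monotone. Given $k\in(0,1/2)$, put
\[
\mu=1-k,\qquad \gamma=\frac{k\kappa}{1-\kappa+k\kappa}\in[0,1),\qquad \varepsilon=k(1-\gamma).
\]
Since $1/\varepsilon=1/k+\kappa/(1-\kappa)$, the number $\varepsilon$ increases with $k$, and
\begin{equation}\label{eps}
\Lambda(\kappa,\theta)=\frac{2\alpha}{1-\varepsilon}\quad\text{when }k=k(\theta).
\end{equation}
Fix $z\in F$ and $\lambda>0$ such that
\[
\eta:=2\alpha/\lambda-(1-\varepsilon)\ge0.
\]
Write $W=TP_C(I-\lambda A)$, which is Lipschitz continuous. For $u\in C$ define
\begin{align*}
q_u&=P_C(u-\lambda Au),& b_u&=\lambda(Au-Az),& m_u&=u-b_u-q_u,\\
r_u&=u-Wu,& s_u&=q_u-Tq_u,& f_u&=\lambda\ip{Az}{q_u-z}\ge0.
\end{align*}
Let $e_u=b_u+s_u/\gamma$ if $\kappa>0$, and $e_u=0$ if $\kappa=0$. We have $q_z=z$, and all the other quantities vanish at $z$. For $u,v\in C$,
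\begin{gather}
s_u=\gamma(e_u-b_u),\qquad r_u=m_u+(1-\gamma)b_u+\gamma e_u,\label{r}\\
2\ip{b_u-b_v}{u-v}\ge(1-\varepsilon+\eta)\|b_u-b_v\|^2,\label{co}\\
\ip{m_u}{q_u-q_v}\ge f_u-f_v.\label{pr}
\end{gather}
Here \eqref{co} is inverse strong monotonicity. Inequality \eqref{pr} is property (i), because $u-\lambda Au-q_u=m_u-\lambda Az$.

\begin{lemma}\label{basic}
Let $u\in C$, $t\in(0,1]$ and $v=u-tr_u$. Then
\begin{equation}\label{b1}
\|Wu-z\|^2\le\|u-z\|^2+\varepsilon\|b_u\|^2-\|m_u\|^2-2f_u
\end{equation}
and
\begin{multline}\label{b2}
\|v-z\|^2\le\|u-z\|^2+t\big[(t-\mu)\|r_u\|^2-2k\ip{m_u}{r_u}-\mu\|m_u\|^2\\
-k\gamma\|e_u\|^2-2f_u-\eta\|b_u\|^2\big].
\end{multline}
If $t=\theta\in(0,1)$ and $k\le k(\theta)$, then also
\begin{equation}\label{b3}
\theta\big(\|r_v\|^2-\|r_u\|^2\big)\le-\frac{(1-\theta)^2}{1+\theta}\|r_v-r_u\|^2-k\gamma\|e_v-e_u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
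Take any $w\in C$, and let $\Delta$ denote the value at $u$ minus the value at $w$. Since $\Delta q+\Delta m=u-w-\Delta b$, inequality \eqref{co} gives
\[
\|\Delta q\|^2\le\|u-w\|^2+(\varepsilon-\eta)\|\Delta b\|^2-\|\Delta m\|^2-2\ip{\Delta m}{\Delta q}.
\]
By \eqref{pr}, the last inner product is nonnegative, and it is at least $f_u$ when $w=z$. By \eqref{av} and the definition of $\gamma$,
\[
\|Wu-Ww\|^2\le\|\Delta q\|^2-k\gamma(1-\gamma)\|\Delta e-\Delta b\|^2.
\]
Taking $w=z$ proves \eqref{b1}. By \eqref{cvx} and \eqref{r},
\[
\varepsilon\|\Delta b\|^2-k\gamma(1-\gamma)\|\Delta e-\Delta b\|^2=k\|\Delta r-\Delta m\|^2-k\gamma\|\Delta e\|^2.
\]
Therefore
\begin{multline}\label{two}
\|Wu-Ww\|^2\le\|u-w\|^2+k\|\Delta r-\Delta m\|^2-\|\Delta m\|^2\\
-k\gamma\|\Delta e\|^2-\eta\|\Delta b\|^2-2\ip{\Delta m}{\Delta q}.
\end{multline}
Taking $w=z$ and applying \eqref{cvx} to $v=(1-t)u+tWu$ proves \eqref{b2}.

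For \eqref{b3}, take $w=v$ and put $\delta=r_v-r_u$. Then $u-v=\theta r_u$ and $Wu-Wv=\theta r_u+\delta$. As $k<1/2$, we have $k\|\Delta r-\Delta m\|^2-\|\Delta m\|^2\le2k\|\delta\|^2$. So \eqref{two} yields
\[
2\theta\ip{r_u}{\delta}+\theta\|\delta\|^2\le-(1-\theta-2k)\|\delta\|^2-k\gamma\|\Delta e\|^2.
\]
The left side is $\theta(\|r_v\|^2-\|r_u\|^2)$, and $1-\theta-2k\ge(1-\theta)^2/(1+\theta)$.
\end{proof}

\section{Main result}

We first prove convergence up to the threshold and divergence beyond it. We then treat variable step sizes and rates.

\begin{theorem}\label{main}
Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $T:C\to C$ be $\kappa$-averaged with $\kappa\in[0,1)$, and assume $F=F(T)\cap\Omega\ne\emptyset$. Let $\{\theta_n\}$ lie in a compact subinterval of $(0,1)$, and let $\lambda_n\equiv\lambda$, where
\[
0<\lambda\le\inf_n\Lambda(\kappa,\theta_n).
\]
Then, for every $x_0\in C$, the sequence \eqref{KO} converges weakly to some $p\in F$, and $P_Fx_n\to p$.
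\end{theorem}

\begin{proof}
Take $k=\inf_nk(\theta_n)$ and $z\in F$. By \eqref{eps}, we have $\eta\ge0$. The proof has four steps.

\textbf{Step 1.} We estimate the effect of one relaxed step on the energy
\[
E(u)=\|u-z\|^2+\varepsilon\|b_u\|^2-k\big(\|m_u\|^2+2f_u\big).
\]
By \eqref{b1}, $E(u)\ge\|Wu-z\|^2$. Let $v=u-tr_u$ with $t\in(0,1]$, and put $d=b_v-b_u$ and $\nu=m_v-m_u$. Then $q_u-q_v=tr_u+d+\nu$, so \eqref{pr} gives
\begin{equation}\label{tel}
-2t\ip{m_u}{r_u}\le2\ip{m_u}{d}-\|\nu\|^2+\big(\|m_v\|^2+2f_v\big)-\big(\|m_u\|^2+2f_u\big).
\end{equation}
(Telescoping a subgradient inequality along consecutive iterates is the idea of the off-by-one constraint in \cite{LRP}.) Insert \eqref{tel} into \eqref{b2}, and use
\[
\varepsilon\big(\|b_v\|^2-\|b_u\|^2\big)=k(1-\gamma)\big(2\ip{b_u}{d}+\|d\|^2\big)
\]
together with $m_u+(1-\gamma)b_u=r_u-\gamma e_u$. We obtain
\begin{multline}\label{one}
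E(v)-E(u)\le t(t-\mu)\|r_u\|^2-\mu t\|m_u\|^2\\
+k\big[2\ip{r_u-\gamma e_u}{d}+(1-\gamma)\|d\|^2-\gamma t\|e_u\|^2-\|\nu\|^2\big].
\end{multline}

\textbf{Step 2.} We show that $V_n=E(y_n)+k\|r_{y_n}\|^2$ is nonincreasing. Fix $n$, and put $\theta=\theta_{n+1}$ and $\rho=(1-\theta)/(1+\theta)$. Then $k\le\theta\rho$ and $\mu\ge\theta+\rho$. Let the subscripts $0,1,2$ refer to the points $y_n$, $x_{n+1}$, $y_{n+1}$. Thus
\[
x_{n+1}=y_n-r_0,\qquad y_{n+1}=x_{n+1}-\theta r_1.
\]
Put $d_j=b_{j+1}-b_j$ and $\nu_j=m_{j+1}-m_j$, and define $\ell$ and $Q$ as in Lemma \ref{alg}.

Add the inequalities \eqref{co} for the pairs $(0,1)$, $(1,2)$ and $(0,2)$, with the weights $\theta$, $1$ and $\rho$:
\[
2\theta\ip{d_0}{r_0}+2\theta\ip{d_1}{r_1}+2\rho\ip{d_0+d_1}{r_0+\theta r_1}\le-(1-\varepsilon)Q.
\]
By \eqref{a0}, this is
\begin{equation}\label{tri}
2\ip{r_0}{d_0}+2\ip{r_1}{d_1}\le2\rho\ip{r_1-r_0}{\ell}-(1-\varepsilon)Q.
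\end{equation}
Apply \eqref{one} to both steps, with $t=1$ and $t=\theta$, and let $\Sigma$ be the sum of the two square brackets. Since $\theta(\mu-\theta)\ge k$,
\begin{equation}\label{sum}
E(y_{n+1})-E(y_n)\le k\|r_0\|^2-k\|r_1\|^2-\mu\big(\|m_0\|^2+\theta\|m_1\|^2\big)+k\Sigma.
\end{equation}
To bound $\Sigma$, use \eqref{tri} and the relations
\[
r_1-r_0=\nu_0+(1-\gamma)d_0+\gamma(e_1-e_0),\qquad 1-\varepsilon\ge(1-\gamma)(\theta+\rho)+\gamma.
\]
Dropping $-\|\nu_1\|^2$, we get
\[
\Sigma\le2\rho\ip{\nu_0}{\ell}-\|\nu_0\|^2+(1-\gamma)\Sigma_1+\gamma\Sigma_2,
\]
where
\begin{align*}
\Sigma_1&=\|d_0\|^2+\|d_1\|^2+2\rho\ip{d_0}{\ell}-(\theta+\rho)Q,\\
\Sigma_2&=-2\ip{e_0}{d_0+\rho\ell}-\|e_0\|^2-2\ip{e_1}{d_1-\rho\ell}-\theta\|e_1\|^2-Q.
\end{align*}
By \eqref{a1}, $\Sigma_1=-\rho^2\|\ell\|^2$. Completing the squares in $e_0$ and $e_1$ and using \eqref{a2} gives
\[
\Sigma_2\le-\|e_0+d_0+\rho\ell\|^2-\rho\|\ell\|^2.
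\]
As $\rho\ge\rho^2$, it follows that
\[
\Sigma\le-\|\nu_0-\rho\ell\|^2-\gamma\|e_0+d_0+\rho\ell\|^2.
\]
Combine this with \eqref{sum} and with \eqref{b3} for the step from $x_{n+1}$ to $y_{n+1}$:
\begin{align}
V_n-V_{n+1}\ge{}&\mu\big(\|m_0\|^2+\theta\|m_1\|^2\big)+k\|\nu_0-\rho\ell\|^2+k\gamma\|e_0+d_0+\rho\ell\|^2\notag\\
&+\frac k\theta\Big(\frac{(1-\theta)^2}{1+\theta}\|r_2-r_1\|^2+k\gamma\|e_2-e_1\|^2\Big).\label{lyap}
\end{align}
In particular, $\|x_{n+1}-z\|^2\le V_n\le V_0$. Hence $\{x_n\}$ and $\{y_n\}$ are bounded.

\textbf{Step 3.} We show that $y_n-Wy_n\to0$. Regard the vectors of Step 2 as sequences indexed by $n$, and sum \eqref{lyap}. The following are then square summable, in this order:
\begin{itemize}
\item $m_0$ and $m_1$, hence $m_2$ (a shift of $m_0$), $\nu_0$, $\nu_1$ and $\ell$;
\item $r_2-r_1$ and $\gamma(e_2-e_1)$, hence $d_1$ by \eqref{r}, and $d_0=(d_1-\ell)/\theta$;
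\item $\gamma e_0$, hence $\gamma e_2$ and $\gamma e_1$, and finally $r_1-r_0$ by \eqref{r}.
\end{itemize}
Write $g_n=r_{y_n}$ and $g_n'=r_{x_{n+1}}$. We have proved that
\begin{equation}\label{diff}
\sum_n\big(\|g_n'-g_n\|^2+\|g_{n+1}-g_n\|^2\big)\le KV_0,
\end{equation}
where $K$ depends only on $\kappa$ and the interval containing $\{\theta_n\}$. So, for each fixed $L\ge1$,
\[
y_n-y_{n+L}=\sum_{j=n}^{n+L-1}(g_j+\theta_{j+1}g_j')=\Big(\sum_{j=n}^{n+L-1}(1+\theta_{j+1})\Big)g_n+o(1).
\]
Therefore $\limsup_n\|g_n\|\le L^{-1}\sup_{i,j}\|y_i-y_j\|$. Since $L$ is arbitrary, $g_n\to0$. By \eqref{r}, also $b_{y_n}\to0$.

\textbf{Step 4.} We identify the limit. Along $u=y_n$, the vectors $b_u$, $m_u$ and $\gamma e_u$ tend to zero. Hence
\[
u-q_u\to0,\qquad q_u-Tq_u\to0,\qquad 0\le f_u\le\ip{m_u}{q_u-z}\to0.
\]
In particular, $Ay_n\to Az$ and $\ip{Az}{y_n-z}\to0$. By Lemmas \ref{demi} and \ref{vi}, every weak cluster point of $\{y_n\}$ lies in $F$.

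The numbers $c_n=V_n-\|y_n-z\|^2$ tend to zero, and by Lemma \ref{vi} they do not depend on the choice of $z\in F$. Lemma \ref{fej} gives $y_n\rightharpoonup p\in F$ and $P_Fy_n\to p$. Since $x_{n+1}-y_n=-g_n\to0$, the same holds for $\{x_n\}$.
\end{proof}

For the converse we use plane rotations, the customary test for step size bounds (compare \cite{Shehu}).

\begin{theorem}\label{sharp}
Let $\kappa\in[0,1)$, $\theta_n\equiv\theta\in(0,1)$ and $\lambda_n\equiv\lambda>\Lambda(\kappa,\theta)$. On $C=H=\mathbb R^2$ there are a linear $\alpha$-inverse strongly monotone $A$ and a linear $\kappa$-averaged $T$ such that $F=\{0\}$ and \eqref{KO} is unbounded for every $x_0\ne0$.
\end{theorem}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$. Take $k=k(\theta)$ and $h=\lambda/(2\alpha)$, so that $1-1/h>\varepsilon$ by \eqref{eps}. For small $t>0$, let $A$ and $T$ be multiplication by
\[
\frac{1-e^{it/h}}{2\alpha}\qquad\text{and}\qquad 1-\kappa+\kappa e^{-i\gamma t/\kappa},
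\]
with $T=I$ if $\kappa=0$. These mappings have the required properties, and $F=\{0\}$. By \eqref{cvx}, the multipliers of $I-\lambda A$ and $T$ have squared moduli $1+(1-1/h)t^2+o(t^2)$ and $1-\varepsilon\gamma t^2+o(t^2)$. So $W$ is multiplication by a number $w$ with
\[
w=1+i(1-\gamma)t+O(t^2),\qquad |w|^2=1+(1-1/h-\varepsilon\gamma)t^2+o(t^2).
\]
We have $x_{n+1}=w(1-\theta+\theta w)x_n$. Using \eqref{cvx} again, and $\theta(1-\theta)=(1+\theta)k$, we find
\begin{align*}
|w(1-\theta+\theta w)|^2&=1+(1+\theta)\big(1-1/h-\varepsilon\gamma-k(1-\gamma)^2\big)t^2+o(t^2)\\
&=1+(1+\theta)(1-1/h-\varepsilon)t^2+o(t^2).
\end{align*}
This exceeds $1$ for small $t$.
\end{proof}

\begin{corollary}
For fixed $\theta\in(0,1)$ and $\lambda>0$, the process
\begin{equation}\label{proj}
\left\{\begin{array}{l}
y_n=(1-\theta)x_n+\theta P_C(I-\lambda A)x_n,\\
x_{n+1}=P_C(I-\lambda A)y_n
\end{array}\right.
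\end{equation}
converges weakly to a point of $\Omega$, for all $C$, all $x_0\in C$ and all $\alpha$-inverse strongly monotone $A$ with $\Omega\ne\emptyset$, if and only if
\[
\lambda\le2\alpha\,\frac{1+\theta}{1+\theta^2}.
\]
The largest admissible step is $(1+\sqrt2)\alpha$, attained at $\theta=\sqrt2-1$.
\end{corollary}

Theorem \ref{main} keeps $\lambda$ fixed. We do not know whether $\lambda_n$ may vary freely below the threshold when $T\ne I$ and the projection is active. It may in the two remaining cases, which include the settings of the corollary and of all three applications in \cite{KO}.

\begin{theorem}\label{var}
Let $A$, $T$ and $\{\theta_n\}$ be as in Theorem \ref{main}, and let $a\le\lambda_n\le\Lambda(\kappa,\theta_n)-a$ for some $a>0$. Assume that either
\begin{enumerate}
\item[(a)] $\kappa=0$, or
\item[(b)] $(I-\lambda_nA)(C)\subset C$ for every $n$.
\end{enumerate}
Then $\|x_n-z\|$ is nonincreasing for each $z\in F$, and $x_n\rightharpoonup p=\lim_nP_Fx_n$.
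\end{theorem}

\begin{proof}
For each $n$, use the notation of Section 2 with $\lambda=\lambda_n$, $\theta=\theta_n$ and $k=k(\theta)$. The corresponding numbers $\eta$ are bounded away from zero. Write $x=x_n$, $y=y_n$ and $\rho=(1-\theta)/(1+\theta)$. Then $k=\theta\rho$ and $\mu=\theta+\rho$.

In case (a), we have $r=m+b$, and two applications of \eqref{b2} give
\begin{multline*}
\|x_{n+1}-z\|^2-\|x_n-z\|^2\le\theta(k-\eta)\|b_x\|^2+(k-\eta)\|b_y\|^2-\theta(1-\theta)\|r_x\|^2\\
-\theta\|m_x\|^2-\|m_y\|^2-2\theta f_x-2f_y.
\end{multline*}
Put $d=b_y-b_x$. By \eqref{co} and \eqref{pr}, the quantities
\[
\rho\big(-2\theta\ip{d}{r_x}-\mu\|d\|^2\big),\qquad
2(1-\theta)\big(\ip{m_x}{\theta r_x+d+m_y-m_x}-f_x+f_y\big)
\]
are nonnegative. Add them to the right side. In the terms without $\eta$, substitute $b_x=r_x-m_x$ and $b_y=b_x+d$. Since $k(1+\theta)=\theta(1-\theta)$, every term containing $r_x$ cancels. The remaining quadratic terms without $\eta$ are
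\[
-\rho^2\|d\|^2+2\rho\ip{d}{m_x}-\big(1+(1-\theta)^2\big)\|m_x\|^2+2(1-\theta)\ip{m_x}{m_y}-\|m_y\|^2,
\]
and the function values add up to $-2f_x-2\theta f_y\le0$. Hence
\begin{multline}\label{fa}
\|x_n-z\|^2-\|x_{n+1}-z\|^2\ge\|\rho d-m_x\|^2+\|m_y-(1-\theta)m_x\|^2\\
+\eta\big(\theta\|b_x\|^2+\|b_y\|^2\big).
\end{multline}

In case (b), $q_u=u-\lambda Au$. So $q_z=z$ forces $Az=0$, and then $m_u=0$ and $f_u=0$ for all $u$. Two applications of \eqref{b2} give
\[
\|x_{n+1}-z\|^2-\|x_n-z\|^2\le k\big(\|r_y\|^2-\|r_x\|^2\big)-\theta\big(k\gamma\|e_x\|^2+\eta\|b_x\|^2\big),
\]
and $\|r_y\|\le\|r_x\|$ by \eqref{b3}.

In both cases, $\|x_n-z\|$ is nonincreasing, and $b_x$, $m_x$, $\gamma e_x$ tend to zero. Since $\lambda_n\ge a$, the first paragraph of Step 4 applies to $\{x_n\}$. Lemma \ref{fej} with $c_n=0$ completes the proof.
\end{proof}

For \eqref{proj}, the residual at $y_n$ is monotone even when the Picard step is expansive. This gives sharp last-iterate rates, and shows that the largest step is not the fastest.

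\begin{theorem}\label{rate}
Consider \eqref{proj} with $\Omega\ne\emptyset$ and $0<\lambda\le\Lambda(0,\theta)$, and put $R=\operatorname{dist}(x_0,\Omega)$. Then $\|y_n-x_{n+1}\|$ is nonincreasing, and
\[
\|y_n-x_{n+1}\|\le
\begin{cases}
KR\,(n+1)^{-1/2}&\text{if }\lambda<\Lambda(0,\theta),\\
KR\,(n+1)^{-1/4}&\text{if }\lambda=\Lambda(0,\theta),
\end{cases}
\]
where $K$ depends only on $\theta$ and $\lambda/\alpha$. Neither exponent can be improved.
\end{theorem}

\begin{proof}
Take $z=P_\Omega x_0$ and $k=k(\theta)$. Here $\gamma=0$, $r=m+b$ and $y_n-x_{n+1}=g_n$. Put $D_u=\ip{\lambda Az-m_u}{r_u}$, which is nonnegative by property (i), and
\[
G_u=\|r_u\|^2+2D_u=\|b_u\|^2-\|m_u\|^2-2f_u+2\lambda\ip{Az}{u-z}.
\]
This is a multiple of Fukushima's regularized gap function \cite{Fu}. For $v=u-tr_u$, inequality \eqref{tel} gives
\[
G_v-G_u\le2\ip{r_u}{d}+\|d\|^2-\|\nu\|^2-2tD_u.
\]
In the notation of Step 2, \eqref{tri} and \eqref{a1} yield
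\[
\sum_{j=0}^1\big(2\ip{r_j}{d_j}+\|d_j\|^2\big)\le2\rho\ip{\nu_0}{\ell}-\rho^2\|\ell\|^2\le\|\nu_0\|^2.
\]
Hence $\|r_2\|^2\le G_2\le G_0-2D_0=\|r_0\|^2$, so $\|g_n\|$ is nonincreasing.

Below, $K$ may change from line to line. If $\lambda<\Lambda(0,\theta)$, then $\eta>0$. Summing \eqref{fa} bounds the sums of squares of $b_x$, $b_y$, $m_x$ and $m_y$ by $KR^2$. Thus $\sum_n\|g_n\|^2\le KR^2$, and monotonicity gives the first bound.

Let $\lambda=\Lambda(0,\theta)$. By Lipschitz continuity, $V_0\le KR^2$. So $\|y_n-z\|$ and $\|g_n\|$ are at most $KR$. From $y_n-y_{n+1}=g_n+\theta g_n'$ we get
\begin{multline*}
(1+\theta)\|g_n\|^2=\ip{g_n}{y_n-z}-\ip{g_{n+1}}{y_{n+1}-z}\\
+\ip{g_{n+1}-g_n}{y_{n+1}-z}-\theta\ip{g_n}{g_n'-g_n}.
\end{multline*}
Sum over $n\le N$, and use \eqref{diff} with the Cauchy--Schwarz inequality:
\[
(N+1)\|g_N\|^2\le\sum_{n\le N}\|g_n\|^2\le KR^2\sqrt{N+1}.
\]
This is the second bound.

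For optimality, let $C=\mathbb C$ and $\lambda Au=\zeta u$, where $\zeta=h(1-e^{it})$ and $h=\lambda/(2\alpha)$. Then
\[
g_n=\zeta(1-\theta\zeta)\big[(1-\zeta)(1-\theta\zeta)\big]^nx_0,
\]
and $2\operatorname{Re}\zeta=|\zeta|^2/h$ gives
\[
|(1-\zeta)(1-\theta\zeta)|^2=\big(1+(1-1/h)|\zeta|^2\big)\big(1-\theta(1/h-\theta)|\zeta|^2\big).
\]
This is always $1+O(|\zeta|^2)$, and it equals $1-k^2|\zeta|^4$ at the threshold. For large $n$, choose $|\zeta|=n^{-1/2}$ below the threshold and $|\zeta|=n^{-1/4}$ at it. In each case $|g_n|\ge c\,|\zeta|\,R$, with $c>0$ independent of $n$.
\end{proof}

\section{Applications}

For a maximal monotone $B:H\to2^H$, write $J_\lambda^B=(I+\lambda B)^{-1}$. For each $\lambda>0$, these resolvents are exactly the $\frac12$-averaged self-mappings of $H$, and $F(J^B_\lambda)=B^{-1}0$; see \cite{BC}. Our first application shows that subdifferentials admit strictly longer steps than general monotone operators.

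\begin{theorem}\label{res}
Fix $\theta\in(0,1)$ and $\lambda>0$. Let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B$ be maximal monotone, with $Z=(A+B)^{-1}0\ne\emptyset$. Consider
\[
\left\{\begin{array}{l}
y_n=(1-\theta)x_n+\theta J_\lambda^B(x_n-\lambda Ax_n),\\
x_{n+1}=J_\lambda^B(y_n-\lambda Ay_n).
\end{array}\right.
\]
\begin{enumerate}
\item[(a)] The sequence converges weakly to a point of $Z$ for all such $H,A,B$ and all $x_0$ if and only if $\lambda\le2\alpha(1+k(\theta))$.
\item[(b)] If $B$ is restricted to subdifferentials $\partial\varphi$ of proper lower semicontinuous convex functions, the exact condition is $\lambda\le2\alpha/(1-k(\theta))$.
\end{enumerate}
The largest steps are $(8-4\sqrt2)\alpha\approx2.343\alpha$ in {\rm(a)} and $(1+\sqrt2)\alpha\approx2.414\alpha$ in {\rm(b)}.
\end{theorem}

\begin{proof}
Fix $z\in Z$. By monotonicity of $B$ and inverse strong monotonicity of $A$, the mapping $A$ is constant on $Z$. Replacing $A$ by $A-Az$ and $B$ by $B+Az$ changes neither the process nor the classes of operators. So we may assume $Az=0$ and $Z=A^{-1}0\cap B^{-1}0$.

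Part (a) follows from Theorems \ref{main} and \ref{sharp} with $C=H$ and $T=J_\lambda^B$, since $\Lambda(\frac12,\theta)=2\alpha(1+k(\theta))$.

In (b), the stated bound is $\Lambda(0,\theta)$, and necessity is Theorem \ref{sharp} with $\varphi=0$. For sufficiency, take $T=I$ and redefine
\[
q_u=Wu=J_\lambda^B(u-\lambda Au),\qquad f_u=\lambda\big(\varphi(q_u)-\min\varphi\big).
\]
Then $q_z=z$, $f_z=0$, $f_u\ge0$ and $m_u\in\lambda\partial\varphi(q_u)$, so \eqref{r}--\eqref{pr} still hold. Lemma \ref{basic} and Steps 1--3 use nothing else about $q_u$, apart from its Lipschitz continuity.

As in Step 4, we get $Ay_n\to0$, $y_n-q_{y_n}\to0$ and $f_{y_n}\to0$. A weak cluster point of $\{y_n\}$ is therefore a zero of $A$ by Lemma \ref{vi}, and a minimizer of $\varphi$ by weak lower semicontinuity. The numbers $c_n$ do not depend on $z\in Z$, so Lemma \ref{fej} applies.
\end{proof}

Our second application concerns the hybrid process \eqref{PM} itself. For $\sigma\in[0,1)$, a mapping $S:C\to C$ is $\sigma$-strictly pseudocontractive if
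\[
\|Sx-Sy\|^2\le\|x-y\|^2+\sigma\|(I-S)x-(I-S)y\|^2,\quad x,y\in C.
\]
Equivalently, $I-S$ is $\frac{1-\sigma}2$-inverse strongly monotone. The usual convergence theorem for such mappings \cite{MX} asks every relaxation parameter to be below $1-\sigma$, which excludes Picard steps. They are nevertheless admissible up to an exact value of $\sigma$.

\begin{theorem}
Fix $\sigma\in[0,1)$ and $\theta_n\equiv\theta\in(0,1)$. The process \eqref{PM} converges weakly to a point of $F(S)$, for every $C$, every $\sigma$-strictly pseudocontractive $S:C\to C$ with $F(S)\ne\emptyset$ and every $x_0\in C$, if and only if
\[
\sigma\le\frac{\theta(1-\theta)}{1+\theta}.
\]
In particular, some constant weight works if and only if $\sigma\le3-2\sqrt2$.
\end{theorem}

\begin{proof}
Take $A=I-S$, $\alpha=(1-\sigma)/2$, $T=I$ and $\lambda=1$. Then $P_C(I-A)=S$ and $\Omega=F(S)$, so \eqref{KO} becomes \eqref{PM}. The condition $1\le\Lambda(0,\theta)=(1-\sigma)/(1-k(\theta))$ is equivalent to $\sigma\le k(\theta)$. If it holds, Theorem \ref{main} gives convergence. If it fails, take $A$ from Theorem \ref{sharp}. Then $S=I-A$ is $\sigma$-strictly pseudocontractive, $F(S)=\{0\}$, and the process diverges.
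\end{proof}

\end{document}
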